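# Optimal Quantum Algorithms for Order-Preserving Matrix Equations and Large-scale Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms for the Riccati equation exploit a special property: the equation becomes linear in twice the dimension. This property is lost as soon as the plant is random. We show that preservation of the semidefinite order is enough. For every order-preserving rational matrix recursion, we block-encode the $T$-th iterate, or its limit, with $O(\gamma^{-1}\log(1/\varepsilon))$ queries and a nearly quadratic number of gates. The query count is independent of $T$ and of the dimension. Here $\gamma$ is the size of a constant bias that the recursion tolerates while staying bounded. No contraction or weak nonlinearity is assumed. We prove a matching lower bound for each individual equation whose margin is not cut short by a removable singularity. We also show that admitting any one map that violates the order makes the cost exponential. As an application, linear-quadratic control with multiplicative noise or Markov jumps has query complexity $\Theta(\kappa\log(1/\varepsilon))$, where $\kappa$ bounds the optimal cost. No initial stabilizing policy is needed.

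## 1 Introduction

Large-scale control and estimation lead to nonlinear equations in an unknown matrix. Clayton et al. [1] identified such equations as a main obstacle to quantum algorithms for optimal control. They avoided the obstacle for the linear-quadratic regulator (LQR) by alternating a quantum Lyapunov solver with classical policy updates. Later work solved the Riccati equation directly [3–7]. The general algorithms among these use the fact that the graph of the solution is an invariant subspace of a $2n\times 2n$ matrix or pencil.

This structure is fragile. With multiplicative noise, even a scalar Bellman update can be $x\mapsto 1+x+x/(1+x)$. Its $T$-th iterate has degree $2^T$, so a matrix affine in $x$ whose inverse contains that iterate has size at least $2^T$. Composing block-encodings step by step also costs exponentially many queries, because each step calls the previous one several times.

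A different property survives in stochastic control, robust control, zero-sum games and filtering: a larger cost tomorrow gives a larger cost today. In this paper we show that this property alone yields an optimal quantum algorithm.

**Notation.** We write $M^\dagger$ for the adjoint and $\|M\|$ for the spectral norm. For Hermitian matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $[X,Y]=\{Z:X\preceq Z\preceq Y\}$. We put $\|v\|_P^2=v^\dagger Pv$. A *constant matrix* is a fixed scalar matrix tensored with $I_n$. The notation $\widetilde O$ hides logarithms of its argument. Throughout, $0<\varepsilon\le 1/2$.

### 1.1 Problem Formulation

The *data* are a tuple $\mathcal A$ of $n\times n$ matrices. A *rational expression* $\Phi(\mathcal A,X)$ is a fixed formula built from scalars, the data, their adjoints and the variable $X$, using sums, products and inverses. It is *defined* wherever all its inverses exist.

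**Definition 1 (Order-preserving family).** An order-preserving family consists of a rational expression $\Phi$ and a set $\mathcal D$ of data tuples of arbitrary sizes, such that:

1. $\mathcal D$ is closed under direct sums.
2. Every subexpression of $\Phi$ is defined and uniformly bounded at the points $(\mathcal A,0)$, $\mathcal A\in\mathcal D$.
3. There is $\rho>0$ such that, for every $\mathcal A\in\mathcal D$, on the Hermitian matrices of norm less than $\rho$ the map $\Phi(\mathcal A,\cdot)$ is defined, takes Hermitian values, and satisfies $X\preceq Y\Rightarrow\Phi(\mathcal A,X)\preceq\Phi(\mathcal A,Y)$.

Condition 1 holds whenever $\mathcal D$ is described by dimension-free norm bounds and matrix inequalities. Implied constants may depend on the family, but never on $n$, $T$ or the instance.

The basic example is
$$
\Phi(X)=Q+\sum_iA_i^\dagger XA_i-\Big(\sum_iA_i^\dagger XB_i\Big)\Big(R+\sum_iB_i^\dagger XB_i\Big)^{-1}\Big(\sum_iB_i^\dagger XA_i\Big),
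$$
with $Q,R$ Hermitian and with the data and $R^{-1}$ bounded. Its derivative has the form $\Delta\mapsto\sum_i(A_i-B_i\Gamma)^\dagger\Delta(A_i-B_i\Gamma)$, so it preserves order. Positive $R$ gives stochastic LQR. Indefinite $R$ gives stochastic zero-sum games and $H_\infty$ control. Other examples are Kalman filtering with packet loss, the matrix Dyson map $X\mapsto(E-\sum_iV_i^\dagger XV_i)^{-1}$, and a full step of operator Sinkhorn scaling with the origin shifted to $I$.

An *instance* is a sequence $\mathcal A_1,\dots,\mathcal A_T\in\mathcal D$ of tuples of one size. For a scalar bias $\lambda$, set
$$
X_0(\lambda)=0,\qquad X_t(\lambda)=\Phi(\mathcal A_t,X_{t-1}(\lambda))+\lambda I, \tag{1}
$$
and write $X_t=X_t(0)$.

**Definition 2 (Margin).** The instance has margin $\gamma\in(0,1]$ if, for every real $|\lambda|\le\gamma$, the recursion (1) is defined and $\|X_t(\lambda)\|\le1$ for all $t\le T$.

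Another initial value, or another constant bound, can be absorbed into $\Phi$ by an affine change of $X$.

**Assumption 1 (Quantum access).** Each data matrix has an exact block-encoding with normalization $O(1)$ and $a$ ancilla qubits. One query applies such an encoding or its inverse, controlled on a register holding $T-t$.

Sparse matrices with bounded sparsity and entries have such encodings to arbitrary accuracy [20]. Gate counts refer to arbitrary one- and two-qubit gates outside the oracles.

**Problem 1.** Given quantum access to an instance and a margin $\gamma$ for it, construct a block-encoding of $X_T$ with normalization $O(1)$ and error $\varepsilon$.

### 1.2 Main Contributions

We solve Problem 1 for every order-preserving family with $O(\gamma^{-1}\log(1/\varepsilon))$ queries (Theorem 7). The same circuit solves the algebraic equation $X=\Phi(\mathcal A,X)$ (Corollary 8). The form of this bound is the same as for inverting a matrix at distance $\gamma$ from singularity.

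The result is sharp in two senses. First, if a bias of size $2\gamma$ moves the answer by a constant, then $\Omega(\gamma^{-1}\log(1/\varepsilon))$ queries are needed for that particular equation at high precision (Theorem 9). Second, the class is maximal: combining it with any one map that violates the order gives recursions with constant margin and exponential cost (Proposition 10).

For stochastic LQR, in discrete or continuous time, we obtain the tight bound $\Theta(\kappa\log(1/\varepsilon))$ (Theorem 11). The number of noise channels may be exponentially large. To our knowledge, this is the first quantum algorithm for the stochastic Riccati equation whose cost is polynomial in $\kappa$ and $\log n$.

| Method | Equations | Queries |
|---|---|---|
| Quadrature [1] | Lyapunov | $\widetilde O(\mathrm{poly}(\kappa)\,\varepsilon^{-1/2})$ |
| Weighted Riesz method [7] | Deterministic algebraic Riccati | $\widetilde O(\mathcal R\,\alpha_X)$ |
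| Step-by-step composition (cf. [12]) | General recursions | Exponential in $T$ |
| **Theorem 7** | All order-preserving rational recursions | $O(\gamma^{-1}\log(1/\varepsilon))$ |
| **Theorem 11** | Stochastic Riccati, definite costs | $\Theta(\kappa\log(1/\varepsilon))$ |

*Table 1: Cost of block-encoding the solution. In [7], $\mathcal R$ measures the inverse spectral separation of the Hamiltonian matrix, $\alpha_X$ is the output normalization, and logarithms of $1/\varepsilon$ are suppressed.*

Theorem 11 also improves the deterministic case in terms of $\kappa$. For $A=\mathrm{diag}(-1,-1/\kappa)$, $B=0$ and $Q=I$, the solution has norm $\kappa/2$ and the Hamiltonian matrix has eigenvalues $\pm1/\kappa$. Thus $\mathcal R\alpha_X$ is at least of order $\kappa^2$. On the other hand, [7] allows singular $Q$, which Theorem 11 does not.

The proof has three steps. Order preservation forces a Hermitian normal form. The normal form makes $X_T$ a block of the inverse of one Hamiltonian on an exponentially large tree. A comparison principle then turns the margin into a spectral gap of that Hamiltonian.

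## 2 Related Work

**Quantum algorithms for control and matrix equations.** Linear matrix equations are treated in [1, 2]. Riccati equations have been approached through geometric means [3], linear differential equations [4], and spectral projectors [5–7]. Huang et al. [8] invert the optimality system of deterministic finite-horizon LQR. Deterministic LQR value problems are already BQP-complete [7, 9].

**Quantum algorithms for nonlinear problems.** Carleman methods [10, 11] treat vector dynamics under conditions that make an infinite linearization converge. Deiml and Peterseim [12] compose amplified encodings, at a cost exponential in the number of iterations. Transducers [13] and multivariate signal processing [14, 15] give general tools for composition and synthesis. Their costs depend on a supplied realization or polynomial description.

**Recursions on trees.** The closest algorithmic precedent is the NAND-tree algorithm of Farhi, Goldstone and Gutmann [16], which evaluates a formula through the resolvent of a tree. The link between Dyson equations and operators on trees is classical in free probability; see, for example, Lehner [17]. Guo and Liang [18] found exponentially growing linear structures behind stochastic Riccati equations.

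**Noncommutative function theory.** Our normal form is a rational, data-dependent form of the noncommutative Löwner theorem of Pascoe and Tully-Doyle [19]. Its proof uses state-space arguments in the manner of Helton, McCullough and Vinnikov [21]. We prove it in full because the algorithm needs coefficients that can be obtained uniformly from the data. Measuring difficulty by the distance to an ill-posed problem follows Demmel [22].

## 3 Preliminaries

### 3.1 Block-Encodings

A unitary $U$ is an *$(\alpha,\varepsilon)$-block-encoding* of $M$ if $\|M-\alpha(\langle0|\otimes I)U(|0\rangle\otimes I)\|\le\varepsilon$. Rectangular matrices are padded. We use the standard rules for sums and products, and the following form of quantum matrix inversion.

**Lemma 1** ([20, Corollaries 18 and 67]). *Suppose $M$ has an $(\alpha,0)$-block-encoding with $a$ ancillas and $\|M^{-1}\|\le\Lambda$. Then $M^{-1}$ has an $(O(\Lambda),\varepsilon\Lambda)$-block-encoding using $q=O(\alpha\Lambda\log(1/\varepsilon))$ queries and $O(q(a+1))$ gates. The encoded matrix is a polynomial of degree at most $q$ in $M$ and $M^\dagger$. This polynomial depends only on $\alpha,\Lambda,\varepsilon$.*

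### 3.2 Linearization of One Step

The next lemma is standard.

**Lemma 2.** *For every rational expression $\Phi$ there are constant matrices $b,c,U,U'$ and a block matrix $F(\mathcal A)$, affine in the data and their adjoints, with the following property. Wherever $\Phi$ is defined, $\mathcal L=F(\mathcal A)-U(I_r\otimes X)U'$ is invertible and $\Phi=c\mathcal L^{-1}b$. For an order-preserving family, $\|F(\mathcal A)^{-1}\|=O(1)$.*

*Proof.* We construct an affine matrix $\mathcal L$ by induction on the formula. An atom $y$ is the upper right block of $\begin{pmatrix}I&-y\\0&I\end{pmatrix}^{-1}$. For a sum, a product and an inverse use, respectively,
$$
\begin{pmatrix}\mathcal L_1&0\\0&\mathcal L_2\end{pmatrix},\qquad
\begin{pmatrix}\mathcal L_1&-b_1c_2\\0&\mathcal L_2\end{pmatrix},\qquad
\begin{pmatrix}\mathcal L_1&b_1\\-c_1&0\end{pmatrix}.
$$
The corresponding rows $c$ are $(c_1,c_2)$, $(c_1,0)$ and $(0,I)$. The columns $b$ are $(b_1;b_2)$, $(0;b_2)$ and $(0;I)$. By block inversion, every block of $\mathcal L^{-1}$ is a fixed polynomial in the subexpressions of $\Phi$. This gives the bound at $X=0$. Finally, factor the scalar coefficient of $X$ in $\mathcal L$ to obtain $U$ and $U'$. ∎

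## 4 Quantum Algorithm for the Matrix Dyson Recursion

Let $E_t$ be Hermitian $d\times d$ matrices. Let $V_t$ be a block column of $d\times d$ matrices $V_{t,1},\dots,V_{t,r}$. The *Dyson recursion* is
$$
G_0(\lambda)=0,\qquad G_t(\lambda)=\Big(E_t+\lambda I-\sum_{i=1}^rV_{t,i}^\dagger G_{t-1}(\lambda)V_{t,i}\Big)^{-1}. \tag{2}
$$
Let $J:\mathbb C^n\to\mathbb C^d$ be the inclusion of a coordinate block. We say that (2) has *gap* $g\in(0,1]$ if, for every real $|\lambda|\le g$, all its inverses exist and $\|J^\dagger G_T(\lambda)J\|\le1$.

### 4.1 Representation

Let $w$ range over the words of length less than $T$ in the alphabet $\{1,\dots,r\}$. Define the Hermitian matrix
$$
H=\sum_w|w\rangle\langle w|\otimes E_{T-|w|}+\sum_{|w|<T-1}\sum_{i=1}^r\Big(|wi\rangle\langle w|\otimes V_{T-|w|,i}+\text{h.c.}\Big). \tag{3}
$$
Put $\iota=|\varnothing\rangle\otimes J$, where $\varnothing$ is the empty word.

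**Lemma 3.** *If (2) has gap $g$, then*
$$
\iota^\dagger H^{-1}\iota=J^\dagger G_T(0)J,\qquad\|H^{-1}\|\le g^{-1},\qquad\|H^{-1}\iota\|\le g^{-1/2}.
$$

*Proof.* Apply block Gaussian elimination to $H+\lambda I$, starting at the leaves. By induction, the pivot at $w$ is $G_{T-|w|}(\lambda)^{-1}$. Hence $H+\lambda I$ is invertible for $|\lambda|\le g$, and the root block of its inverse is $G_T(\lambda)$. Since $H$ is Hermitian, this proves the first two claims and gives $H^2\succ g^2I$. For the third claim,
$$
2g\,\iota^\dagger H^{-2}\iota\preceq2g\,\iota^\dagger(H^2-g^2I)^{-1}\iota=J^\dagger\big(G_T(-g)-G_T(g)\big)J\preceq2I.\qquad∎
$$

### 4.2 Algorithm Complexity Analysis

The coefficients in our application will themselves contain inverses. We say that a sequence $M_t$ is *accessible* if
$$
M_t=M_t^0+M_t^1F_t^{-1}M_t^2,\qquad\|F_t^{-1}\|=O(1),
$$
where the four matrices $M_t^0,M_t^1,M_t^2,F_t$ have $(O(1),0)$-block-encodings, indexed by $T-t$, that cost $O(1)$ queries.

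**Theorem 4.** *Suppose that $E_t$ and $V_t$ are accessible and that (2) has gap $g$. Then $J^\dagger G_T(0)J$ has an $(O(1),\varepsilon)$-block-encoding using*
$$
q=O(g^{-1}\log(1/\varepsilon))
$$
*queries and $\widetilde O(q^2\log(r+1)+qa)$ gates. The circuit is the same for all $T>q+1$, and queries only indices $T-t\le q$.*

*Proof.* **Removing the inner inverses.** Apply the definition of accessibility to the diagonal part of (3), to its edge part, and to the adjoint of its edge part. This gives $H=H_0+H_1\mathbf F^{-1}H_2$. Here $\mathbf F$ is block diagonal in $w$, with blocks $F_t$ or $F_t^\dagger$. Each $H_j$ has norm $O(1)$ and changes $|w|$ by at most one. Set
$$
\widetilde H=\begin{pmatrix}H_0&H_1\\-H_2&\mathbf F\end{pmatrix},\qquad
\widetilde H^{-1}=\begin{pmatrix}I\\ \mathbf F^{-1}H_2\end{pmatrix}H^{-1}\begin{pmatrix}I&-H_1\mathbf F^{-1}\end{pmatrix}+\begin{pmatrix}0&0\\0&\mathbf F^{-1}\end{pmatrix}.
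$$
Regard $\iota$ as a map into the first block. By Lemma 3, $\|\widetilde H^{-1}\|=O(g^{-1})$. Moreover, $\widetilde H^{-1}\iota$ and $\iota^\dagger\widetilde H^{-1}$ have norm $O(g^{-1/2})$, and $\iota^\dagger\widetilde H^{-1}\iota=J^\dagger G_T(0)J$.

**Normalization.** Direct inversion would give normalization $O(1/g)$. We avoid this loss by block preconditioning, a technique of Low and Su [23]; a two-sided version is due to Dalzell and Su (see [7, Remark 1.1]). Define
$$
\widehat H=\begin{pmatrix}gI&-\sqrt g\,\iota^\dagger&0\\0&\widetilde H&-\sqrt g\,\iota\\0&0&gI\end{pmatrix},\qquad
\widehat H^{-1}=\begin{pmatrix}g^{-1}I&g^{-1/2}\iota^\dagger\widetilde H^{-1}&g^{-1}\iota^\dagger\widetilde H^{-1}\iota\\0&\widetilde H^{-1}&g^{-1/2}\widetilde H^{-1}\iota\\0&0&g^{-1}I\end{pmatrix}.
$$
Every block of $\widehat H^{-1}$ has norm $O(1/g)$. Lemma 1 gives an $(O(1/g),\varepsilon/g)$-block-encoding of $\widehat H^{-1}$ through a polynomial of degree $q_0=O(g^{-1}\log(1/\varepsilon))$. Its upper right corner is the required encoding.

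**Implementation.** Both $\widehat H$ and its adjoint change $|w|$ by at most one, and the outer blocks couple only to the root. The corner of the polynomial is therefore unchanged if we discard all words longer than $q_0$.

Store a word in $q_0+1$ cells, most recent letter first, padded with blanks. Checking validity, computing $|w|$ and shifting the cells take $\widetilde O(q_0\log(r+1))$ gates. A diagonal term applies an encoding controlled on $|w|$. An edge term applies the encoding of a block column and pushes its output index $i$ onto the word. All terms act as zero on invalid strings, which form a decoupled block. Summing $O(1)$ such terms encodes the truncated $\widehat H$ with normalization $O(1)$ and $O(1)$ queries. ∎

## 5 Quantum Algorithm for Order-Preserving Equations

### 5.1 Normal Form

**Theorem 5.** *For every order-preserving family there are an integer $r$ and matrices $C=C^\dagger$, $D=D^\dagger$ and $K$, of sizes $n\times n$, $rn\times rn$ and $rn\times n$, with the following properties.*

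1. *Each $n\times n$ block of $C,D,K$ is a fixed linear combination of blocks of $F(\mathcal A)^{-1}$.*
2. *If $\mathcal A\in\mathcal D$ and $\Phi(\mathcal A,X)$ is defined, then $I-D(I_r\otimes X)$ is invertible and $\Phi(\mathcal A,X)$ equals*
$$
\phi(X):=C+K^\dagger(I_r\otimes X)\big(I-D(I_r\otimes X)\big)^{-1}K. \tag{4}
$$

The proof is in Appendix A. We regard $\phi$ as defined wherever the inverse in (4) exists. With $K_X=(I-D(I_r\otimes X))^{-1}K$, direct multiplication gives
$$
\phi(X)-\phi(Y)^\dagger=K_Y^\dagger\big(I_r\otimes(X-Y^\dagger)\big)K_X. \tag{5}
$$
Thus the derivative of $\phi$ at a Hermitian $X$ is $\Delta\mapsto K_X^\dagger(I_r\otimes\Delta)K_X$. It follows that $\phi$ preserves order on every convex set of Hermitian matrices in its domain.

We also use the elementary fact that
$$
\begin{pmatrix}Z&-I\\-I&D\end{pmatrix}\text{ is invertible if and only if }I-DZ\text{ is invertible.} \tag{6}
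$$
In that case, the lower right block of its inverse is $-Z(I-DZ)^{-1}$.

Write $C_t,D_t,K_t,\phi_t$ for the objects associated with $\mathcal A_t$. The margin tests only one direction of perturbation. The next lemma shows that this direction controls all the others.

**Lemma 6 (Comparison).** *Suppose the instance has margin $\gamma$, and let $\mathcal I_t=[X_t(-\gamma),X_t(\gamma)]$. For $1\le t\le T$ and $Y\in\mathcal I_{t-1}$, the value $\phi_t(Y)$ is defined and*
$$
X_t(-\gamma)+\gamma I\preceq\phi_t(Y)\preceq X_t(\gamma)-\gamma I.
$$

*Proof.* Let $M(Y)$ be the Hermitian matrix in (6) with $Z=I_r\otimes Y$ and $D=D_t$. It is invertible along the continuous path $Y=X_{t-1}(\lambda)$, $|\lambda|\le\gamma$. Hence, for each $j$, its $j$-th eigenvalue has the same nonzero sign at both ends.

For $Y\in\mathcal I_{t-1}$, Weyl's monotonicity theorem places the $j$-th eigenvalue of $M(Y)$ between those two values. So $M(Y)$ is invertible, and $\phi_t$ is defined on the convex set $\mathcal I_{t-1}$. It therefore preserves order there. Its values at the endpoints are $X_t(\pm\gamma)\mp\gamma I$. ∎

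### 5.2 Main Algorithm

> **Algorithm 1: Order-preserving matrix recursion**
>
> **Inputs:** quantum access to $\mathcal A_1,\dots,\mathcal A_T$, a margin $\gamma$, and an accuracy $\varepsilon$.
>
> **Output:** a block-encoding of $X_T$.
>
> 1. Form the Dyson coefficients (7) from the normal form of the family.
> 2. Block-encode the matrix $\widehat H$ of Theorem 4 with $g=\gamma/3$.
> 3. Invert $\widehat H$ by Lemma 1 and return the negative of its upper right corner.

The scalar coefficients in the normal form depend only on the family and are built into the circuit.

**Theorem 7 (Main theorem).** *Fix an order-preserving family. For every instance with margin $\gamma$, Algorithm 1 gives an $(O(1),\varepsilon)$-block-encoding of $X_T$ using*
$$
q=O\big(\gamma^{-1}\log(1/\varepsilon)\big)
$$
*queries and $\widetilde O(q^2+qa)$ gates.*

*Proof.* Put $D_{T+1}=0$. On $\mathbb C^{rn}\oplus\mathbb C^{rn}$, define
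$$
E_t=\begin{pmatrix}I_r\otimes C_t&-I\\-I&D_{t+1}\end{pmatrix},\qquad
V_{t,i}=\begin{pmatrix}0&0\\K_t(\langle i|\otimes I_n)&0\end{pmatrix}. \tag{7}
$$
These matrices are accessible by Lemma 2 and Theorem 5. Indeed, we can take $F_t$ to be a direct sum of $O(1)$ copies of $F(\mathcal A_t)$ and $F(\mathcal A_{\min(t+1,T)})$. Let $J$ select the first $n$ coordinates of the second summand. We show that (2) has gap $\gamma/3$.

Fix a real $|\lambda|\le\gamma/3$, and consider
$$
Y_0=0,\qquad\widetilde Y_t=\phi_t(Y_{t-1})+\lambda I,\qquad Y_t=\widetilde Y_t(I-\lambda\widetilde Y_t)^{-1}.
$$
We claim that $Y_t$ is defined and lies in $\mathcal I_t$. This holds for $t=0$. If it holds for $t-1$, Lemma 6 gives $\|\phi_t(Y_{t-1})\|\le1-\gamma$, so $\|\widetilde Y_t\|\le1$. Therefore $Y_t$ is defined, and
$$
\|Y_t-\phi_t(Y_{t-1})\|=\big\|\lambda I+\lambda\widetilde Y_t^2(I-\lambda\widetilde Y_t)^{-1}\big\|\le\tfrac52|\lambda|\le\gamma.
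$$
Lemma 6 now gives $Y_t\in\mathcal I_t$.

Write $Z_t=I_r\otimes Y_t$ and $\widetilde Z_t=I_r\otimes\widetilde Y_t$. We next claim that $G_t(\lambda)$ exists and has lower right block
$$
-Z_t(I-D_{t+1}Z_t)^{-1}.
$$
This holds for $t=0$. If it holds for $t-1$, then by (4) and (7) the matrix to be inverted in (2) is
$$
\begin{pmatrix}\widetilde Z_t&-I\\-I&D_{t+1}+\lambda I\end{pmatrix}.
$$
We have the factorization
$$
I-(D_{t+1}+\lambda I)\widetilde Z_t=(I-D_{t+1}Z_t)(I-\lambda\widetilde Z_t).
$$
The first factor is invertible by Lemma 6 when $t<T$, and equals $I$ when $t=T$. The second is invertible because $\|\lambda\widetilde Z_t\|<1$. The claim follows from (6).

In particular, $J^\dagger G_T(\lambda)J=-Y_T$. Its norm is at most one because $Y_T\in\mathcal I_T$. At $\lambda=0$ it equals $-X_T$. Theorem 4 completes the proof. ∎

**Corollary 8 (Algebraic equations).** *Let $\mathcal A_t=\mathcal A$ for all $t$, and suppose that $\gamma$ is a margin for every $T$. Then $X_T$ converges, and its limit can be block-encoded within the bounds of Theorem 7.*

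*This applies whenever there exist $-I\preceq X_-\preceq0\preceq X_+\preceq I$ such that $\Phi(\mathcal A,\cdot)$ is defined on $[X_-,X_+]$ and*
$$
\Phi(\mathcal A,X_-)\succeq X_-+\gamma I,\qquad\Phi(\mathcal A,X_+)\preceq X_+-\gamma I.
$$
*The limit then solves $X=\Phi(\mathcal A,X)$. The algorithm does not need to know $X_\pm$.*

*Proof.* For fixed $\varepsilon$, the circuit and its oracles are the same for all $T>q+1$. Thus one matrix is within $\varepsilon$ of all these $X_T$. The sequence is Cauchy, and the same circuit encodes its limit.

Under the second hypothesis, order preservation keeps every biased iterate in $[X_-,X_+]$. So $\gamma$ is a margin, and the limit is a fixed point by continuity. ∎

### 5.3 Optimality

Fix an instance with margin $\gamma$, and let the only unknown be a bias $|\lambda|\le\gamma/2$. Treating $\lambda I$ as one more data matrix, Theorem 7 encodes $X_T(\lambda)$ with $O(\gamma^{-1}\log(1/\varepsilon))$ queries. Even a circuit designed for this one equation cannot do better.

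**Theorem 9 (Lower bound for each equation).** *For every $\nu\ge1$ there is $c_\nu>0$ with the following property. Let an instance of any order-preserving family have margin $\gamma\le1/(80\nu)$. Suppose that $\|X_T(\lambda_0)-X_T\|\ge1/2$ for some real $|\lambda_0|\le2\gamma$.*

*Any circuit that turns every $(1,0)$-block-encoding of $\lambda I$, $|\lambda|\le\gamma/2$, into a $(\nu,\varepsilon)$-block-encoding of $X_T(\lambda)$ makes at least $c_\nu\gamma^{-1}\log(1/\varepsilon)$ queries. This holds for all $\varepsilon$ below a threshold that depends on the instance.*

The hypothesis says that $\gamma$ is close to the true margin. Suppose $\|X_t\|\le1/2$ for all $t$, and that $\gamma$ is a margin but $2\gamma$ is not. If some biased iterate leaves the unit ball, Theorem 9 applies at that horizon. Otherwise the formula meets a removable singularity, through which all iterates stay bounded.

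**Proposition 10 (Maximality).** *Let $\Psi$ be a rational expression with fixed data. Suppose that, on some ball of Hermitian matrices, it is defined and Hermitian-valued but does not preserve order. Then sums and compositions of $\Psi$ with order-preserving rational maps give a recursion with margin $1/10$ that requires $\Omega((5/4)^T)$ queries at constant normalization and error $1/8$.*

Both proofs are in Appendix B.

## 6 Large-Scale Stochastic Control

Let $z=(x,u)$ collect the state and the input, and let $W=\mathrm{diag}(Q,R)$ be the running cost. We consider two models.

- **Discrete time.** At each step, independently, $x_{t+1}=A_ix_t+B_iu_t$ with probability $p_i$, for $1\le i\le r$. The *plant matrix* is the block column of the matrices $\sqrt{p_i}\,(A_i\ B_i)$.
- **Continuous time.** The dynamics are $dx=(A_1x+B_1u)\,dt+\sum_{i=2}^r(A_ix+B_iu)\,dw_i$, with independent Brownian motions $w_i$. The plant matrix is the block column of the matrices $(A_i\ B_i)$. The case $r=1$ is the setting of [1].

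The stochastic Riccati equations for the optimal cost matrix $P$ state, respectively, that for every $x$,
$$
\|x\|_P^2=\min_u\Big[\|z\|_W^2+\sum_ip_i\|A_ix+B_iu\|_P^2\Big],
$$
$$
0=\min_u\Big[\|z\|_W^2+2\,\mathrm{Re}\,x^\dagger P(A_1x+B_1u)+\sum_{i\ge2}\|A_ix+B_iu\|_P^2\Big].
$$
Here we apply Theorem 4 directly, so that $r$ need not be constant and the dependence on $\|P\|$ is sharp.

**Theorem 11.** *Suppose $W\succeq I$ and the Riccati equation has a solution with $0\preceq P\preceq\kappa I$, where $\kappa\ge4$. Assume exact block-encodings of the plant matrix with normalization $O(1)$ and of $W$ with normalization at most $\kappa$. Then $P/\kappa$ has an $(O(1),\varepsilon)$-block-encoding using*
$$
q=O(\kappa\log(1/\varepsilon))
$$
*queries and $\widetilde O(q^2\log(r+1)+qa)$ gates.*

*In both models, $\Omega(\kappa\log(1/\varepsilon))$ queries are necessary for plant normalization $2$ and $\varepsilon$ below a constant.*

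*Proof.* **A common Bellman equation.** In discrete time, let $S=(I\ \ 0)$ and let $N$ be the plant matrix. In continuous time, let
$$
S=\tfrac1{\sqrt2}(I-A_1\ \ {-B_1}),\qquad N_1=\tfrac1{\sqrt2}(I+A_1\ \ B_1),\qquad N_i=(A_i\ \ B_i)\quad(i\ge2),
$$
and let $N$ be the column of the $N_i$. We have $2\,\mathrm{Re}\,x^\dagger Pf=\frac12(\|x+f\|_P^2-\|x-f\|_P^2)$. So in both models the Riccati equation gives
$$
\|Sz\|_P^2\le\|z\|_W^2+\|Nz\|_{I_r\otimes P}^2, \tag{8}
$$
with equality on the $n$-dimensional graph of the minimizing linear feedback. On that graph, $Sz=0$ forces $z=0$. Hence $S$ maps the graph onto $\mathbb C^n$.

For $Y\succeq0$, define $\mathcal B_W(Y)$ by
$$
\xi^\dagger\mathcal B_W(Y)\xi=\min_{Sz=\xi}\big[\|z\|_W^2+\|Nz\|^2_{I_r\otimes Y}\big].
$$
Equivalently, $\mathcal B_W(Y)=\big(S(W+N^\dagger(I_r\otimes Y)N)^{-1}S^\dagger\big)^{-1}$. This map preserves order, and (8) gives $\mathcal B_W(P)=P$.

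Divide $W$ and $P$ by $2\kappa$ and keep the same letters. Now $W\succeq I/(2\kappa)$ and $2P\preceq I$. Let $s\ge1$ be a constant that bounds $\|S\|^2$ and $\|N\|^2$.

**The gap.** Take $g=1/(8s\kappa)$ and
$$
E=\begin{pmatrix}W&S^\dagger\\S&0\end{pmatrix},\qquad V_i=\begin{pmatrix}0&0\\N_i&0\end{pmatrix}.
$$
Let $J$ select the second block, and put $Y_t=-J^\dagger G_t(\lambda)J$. We show by induction that, for real $|\lambda|\le g$, the matrix $G_t(\lambda)$ exists and $0\preceq Y_t\preceq2P$.

The matrix to be inverted at step $t$ is
$$
\begin{pmatrix}W+\lambda I+N^\dagger(I_r\otimes Y_{t-1})N&S^\dagger\\S&\lambda I\end{pmatrix}.
$$
Its upper left block is positive definite. The Schur complement of that block is $\lambda I-\widetilde Y^{-1}$, where $\widetilde Y=\mathcal B_{W+\lambda I}(Y_{t-1})\succ0$. Given $\xi$, choose $z$ with $Sz=\xi$ and equality in (8). Then
$$
\xi^\dagger\widetilde Y\xi\le\|z\|^2_{W+\lambda I}+2\|Nz\|^2_{I_r\otimes P}=2\|\xi\|_P^2-\|z\|^2_{W-\lambda I}\le2\|\xi\|_P^2-2g\|\xi\|^2.
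$$
The last step uses $W-\lambda I\succeq I/(4\kappa)$ and $\|z\|^2\ge\|\xi\|^2/s$. In particular $\|\widetilde Y\|\le1$, so the Schur complement is invertible, and
$$
0\preceq Y_t=\widetilde Y(I-\lambda\widetilde Y)^{-1}\preceq\widetilde Y+2gI\preceq2P.
$$
Thus (2) has gap $g$. At $\lambda=0$, the $Y_t$ are the value iterates $P_t=\mathcal B_W(P_{t-1})$ with $P_0=0$. Theorem 4 encodes $P_T$ at the stated cost for every $T$.

**Convergence.** We use the argument of Lincoln and Rantzer [24]. Note that $\|Nz\|^2_{I_r\otimes P}\le s\kappa\|z\|_W^2$. With $\tau=s\kappa/(1+s\kappa)$, this implies
$$
\|z\|_W^2+(1-\tau^t)\|Nz\|^2_{I_r\otimes P}\ge(1-\tau^{t+1})\big(\|z\|_W^2+\|Nz\|^2_{I_r\otimes P}\big).
$$
Minimizing over $Sz=\xi$ and inducting gives $(1-\tau^t)P\preceq P_t\preceq P$. So $P_T\to P$, which proves the upper bound. The lower bound is in Appendix B. ∎

Discrete-time Markov jump systems are covered by the same proof. For transition probabilities $p_{ij}$, enlarge the state and input by a mode register, and take the blocks of $N$ to be $\sqrt{p_{ij}}\,|j\rangle\langle i|\otimes(A_i\ B_i)$. The solution is block diagonal, and its blocks solve the coupled Riccati equations.

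The encoding also gives classical output. Given a circuit that prepares a unit vector $x_0$, amplitude estimation returns the optimal cost $x_0^\dagger Px_0$ to additive error $\varepsilon\kappa$ with $O(\kappa\varepsilon^{-1}\log(1/\varepsilon))$ queries.

## 7 Conclusion and Future Work

We have shown that every order-preserving rational matrix recursion reduces to one quantum matrix inversion, whose condition number is of the order of the inverse margin. The query bound is optimal for individual equations, and the order hypothesis cannot be relaxed within classes closed under sums and compositions. The result extends quantum algorithms for control to equations that have no linear lift of polynomial size.

**Limitations and Future Work.** The output is a block-encoding, and reading out a whole matrix still takes time polynomial in $n$. The constants in Theorem 7 depend on the family, and a lower bound on the margin must be supplied. The gate count is nearly quadratic in the query count because the circuit stores a path in the tree. We do not know whether this memory is necessary. It would also be useful to treat non-rational maps, such as those defining the Karcher mean, at the same cost.

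# Appendices

## A Proof of Theorem 5

Write $Z=I_r\otimes X$ and $Z_j=I_r\otimes X_j$. In this appendix, the $X_j$ are arbitrary matrices, and $L,N,R$ are local notation.

By Lemma 2 and the Woodbury identity, wherever $\Phi$ is defined, $I-NZ$ is invertible and
$$
\Phi(\mathcal A,X)=C+LZ(I-NZ)^{-1}R, \tag{9}
$$
where $C=cF^{-1}b$, $L=cF^{-1}U$, $N=U'F^{-1}U$ and $R=U'F^{-1}b$. The matrix $C=\Phi(\mathcal A,0)$ is Hermitian.

Call $(L,N,R)$ a *realization* if it has this property on $\mathcal D$ and its blocks are fixed linear combinations of blocks of $F^{-1}$. Choose a realization with the smallest $r$. If $r=0$, then $\Phi=C$ and we take $K=D=0$. Assume from now on that $r\ge1$.

**Step 1: one tuple detects all linear identities.** The blocks of $F^{-1}$ and their adjoints span a finite-dimensional space $\mathcal V$ of functions on $\mathcal D$. So there are finitely many tuples at which only the zero element of $\mathcal V$ vanishes simultaneously. Let $\mathcal A_\star\in\mathcal D$ be their direct sum. Elements of $\mathcal V$ respect direct sums, so any linear identity in $\mathcal V$ that holds at $\mathcal A_\star$ holds on all of $\mathcal D$.

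In Steps 2–4 we evaluate at $\mathcal A_\star$, of size $n$, or at direct sums of copies of it.

**Step 2: minimality.** For $\omega=(X_1,\dots,X_k,v)$, with $k\ge1$ and $v\in\mathbb C^n$, define
$$
x_\omega=Z_1NZ_2\cdots NZ_kRv,\qquad y_\omega=Z_1N^\dagger Z_2\cdots N^\dagger Z_kL^\dagger v.
$$
The span of the $x_\omega$ is invariant under every $I_r\otimes X$. It therefore has the form $\mathcal C\otimes\mathbb C^n$ for a subspace $\mathcal C\subseteq\mathbb C^r$. It contains the range of $R$ and is invariant under $N$. These two properties are linear identities in $\mathcal V$, so they hold throughout $\mathcal D$.

With respect to $\mathcal C\oplus\mathcal C^\perp$, the matrix $I-NZ$ is then block triangular. Compressing $(L,N,R)$ to $\mathcal C$ preserves both its invertibility and (9). Minimality forces $\mathcal C=\mathbb C^r$. The same argument with $N^\dagger$ and $L^\dagger$ shows that the $y_\omega$ also span $\mathbb C^r\otimes\mathbb C^n$.

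**Step 3: symmetry.** The holomorphic maps $X\mapsto\Phi(X)$ and $X\mapsto\Phi(X^\dagger)^\dagger$ agree on small Hermitian matrices, and hence on all small matrices. Thus
$$
LZ(I-NZ)^{-1}R=R^\dagger Z(I-N^\dagger Z)^{-1}L^\dagger.
$$
Apply this at the direct sum of $k+1$ copies of $\mathcal A_\star$. Take $X$ with blocks $X_1,\dots,X_k$ on its superdiagonal and zeros elsewhere. The upper right corner gives
$$
LZ_1NZ_2\cdots NZ_kR=R^\dagger Z_1N^\dagger Z_2\cdots N^\dagger Z_kL^\dagger.
$$
By multilinearity, this holds for all $X_j$. Consequently
$$
\langle y_{\omega'},x_\omega\rangle=\langle x_{\omega'},y_\omega\rangle\quad\text{for all }\omega,\omega'. \tag{10}
$$

If $\sum_\omega\alpha_\omega x_\omega=0$, then (10) makes $\sum_\omega\alpha_\omega y_\omega$ orthogonal to every $x_{\omega'}$, so it is zero. Hence $x_\omega\mapsto y_\omega$ defines a linear map $\Sigma$. It is invertible by Step 2 and Hermitian by (10). By construction it commutes with every $I_r\otimes X$, so $\Sigma=\sigma\otimes I_n$ for a Hermitian $r\times r$ matrix $\sigma$. Also by construction,
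$$
\Sigma R=L^\dagger,\qquad\Sigma N=N^\dagger\Sigma. \tag{11}
$$
By Step 1, (11) holds throughout $\mathcal D$ with the same $\sigma$.

**Step 4: positivity.** Let $X$ be Hermitian with $\|X\|<\rho$, and put $R_X=(I-NZ)^{-1}R$. By (9) and (11), the derivative of $\Phi$ at $X$ in the direction $\Delta$ is
$$
L(I-ZN)^{-1}(I_r\otimes\Delta)(I-NZ)^{-1}R=R_X^\dagger(\sigma\otimes\Delta)R_X.
$$
Take $\Delta=uu^\dagger$. Order preservation gives $\zeta^\dagger\sigma\zeta\ge0$ for every vector of the form
$$
\zeta=(I_r\otimes u^\dagger)R_Xv\in\mathbb C^r.
$$
Let $\mathcal Z$ be the set of all such vectors, over all direct sums of copies of $\mathcal A_\star$. It is closed under scalar multiplication. It is closed under addition because $(X\oplus X',u\oplus u',v\oplus v')$ produces $\zeta+\zeta'$. So $\mathcal Z$ is a subspace.

Suppose $\eta\perp\mathcal Z$. Then $(\eta^\dagger\otimes I)R_X=0$ for all small Hermitian $X$, and hence for all small $X$. Taking $X=0$ and superdiagonal $X$ as in Step 3 gives
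$$
(\eta^\dagger\otimes I)R=0,\qquad(\eta^\dagger\otimes I)NZ_2\cdots NZ_kR=0.
$$
Since $(\eta^\dagger\otimes I)Z_1=X_1(\eta^\dagger\otimes I)$, the map $\eta^\dagger\otimes I$ annihilates every $x_\omega$. Step 2 gives $\eta=0$. Therefore $\mathcal Z=\mathbb C^r$ and $\sigma\succeq0$. As $\sigma$ is invertible, $\sigma\succ0$.

**Step 5: conclusion.** Put $K=\Sigma^{1/2}R$ and $D=\Sigma^{1/2}N\Sigma^{-1/2}$. By (11), $D=D^\dagger$ and $L\Sigma^{-1/2}=K^\dagger$. Since $\Sigma$ commutes with $Z$, formula (9) becomes (4). ∎

## B Lower bounds

We use oracles whose entries are affine in $\cos\theta$ and $\sin\theta$. For example, $\begin{pmatrix}\sin\theta&\cos\theta\\\cos\theta&-\sin\theta\end{pmatrix}$ encodes $\sin\theta$. Consider a circuit with $q$ queries and normalization $\nu$. Every matrix element of its encoded output, between fixed unit vectors, is a trigonometric polynomial $p$ of degree at most $q$ with $|p|\le\nu$ on $\mathbb R$. Bernstein's inequalities give $|p'|\le\nu q$ on $\mathbb R$ and $|p(\theta)|\le\nu e^{q|\mathrm{Im}\,\theta|}$ on $\mathbb C$.

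**Lemma 12.** *For each $k\ge1$ there is $\omega_k>0$ with the following property. Let $f_1,f_2$ be entire functions bounded by $M$ on $|\theta|\le2k\gamma$. Suppose $|f_1(\theta_1)|-\nu|f_2(\theta_1)|\ge1$ at some real $|\theta_1|\le k\gamma$, where $\nu\ge1$. If $p$ is as above and $|p-f_1/f_2|\le\varepsilon$ on $[-\gamma/2,\gamma/2]$, then*
$$
2k\gamma q\ge\omega_k\log(1/\varepsilon)-\log(2\nu M).
$$

*Proof.* The function $h=(f_2p-f_1)/(2\nu Me^{2k\gamma q})$ has modulus at most $1$ on the disc and at most $\varepsilon$ on the segment. The two-constants theorem [25, §4.3] gives $|h(\theta_1)|\le\varepsilon^{\omega}$. Here $\omega$ is the harmonic measure of the segment in the slit disc, seen from $\theta_1$, with $\omega=1$ on the segment itself. By scaling and compactness, $\omega\ge\omega_k>0$. On the other hand, $|h(\theta_1)|\ge(2\nu Me^{2k\gamma q})^{-1}$. ∎

**Proof of Theorem 9.** Choose a unit vector $v$ such that $f(\lambda)=v^\dagger X_T(\lambda)v$ satisfies $|f(\lambda_0)-f(0)|\ge1/2$. The function $f$ is rational and is real on the real axis. Taking $Y=X$ in (5) and inducting on $t$ shows that $\mathrm{Im}f\ge0$ in the upper half-plane. Every such function has the form
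$$
f(\lambda)=\alpha+\beta\lambda+\sum_j\frac{m_j}{s_j-\lambda},\qquad\beta\ge0,\quad m_j>0,\quad \alpha,s_j\in\mathbb R.
$$

Let $\ell=80\nu\gamma\le1$. We claim that $|f(s)|>\nu$ at some real $|s|\le\ell$ that is not a pole. This is clear if $f$ has a pole in $(-\ell,\ell)$.

Otherwise, $|s_j-y|\le3|s_j-x|$ for all $j$ and all $x,y\in[-\ell/2,\ell/2]$. Hence $f'(y)\ge f'(x)/9$ on that interval. The mean value theorem gives a point there with $f'(x)\ge1/(4\gamma)$. Therefore
$$
f(\ell/2)-f(-\ell/2)\ge\frac{\ell}{36\gamma}>2\nu,
$$
which proves the claim.

Put $\theta_1=\arcsin s$, so that $|\theta_1|\le160\nu\gamma$. Write $f$ in lowest terms and substitute $\lambda=\sin\theta$, obtaining $f(\sin\theta)=f_1(\theta)/f_2(\theta)$. Scale both functions so that $|f_1(\theta_1)|-\nu|f_2(\theta_1)|\ge1$. Lemma 12 applies with $k=160\nu$ and a bound $M$ independent of $\varepsilon$. For small $\varepsilon$ it gives the theorem with $c_\nu=\omega_k/(4k)$. ∎

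**Proof of the lower bound in Theorem 11.** Take scalar plants with $r=1$, $B_1=0$ and $Q=R=1$. Let $|\theta|\le1/(4\kappa)$ and $\varphi=\theta+1/\kappa$.

- In continuous time, take $A_1=-2\sin\varphi$. Then $P/\kappa=1/f_2$ with $f_2=4\kappa\sin\varphi$.
- In discrete time, take $A_1=2\cos(\pi/3+\varphi)$. Then $0<A_1\le1-\sqrt3\varphi$, and $P/\kappa=1/f_2$ with $f_2=\kappa(1-A_1^2)$.

In both cases $f_2\ge1$ on the stated interval, so $P\le\kappa$. Also, $f_2$ vanishes at $\theta_1=-1/\kappa$ and is bounded by an absolute constant on the disc $|\theta|\le2/\kappa$. Apply Lemma 12 with $f_1=1$, $\gamma=1/(2\kappa)$ and $k=2$. ∎

**Proof of Proposition 10.** By the mean value theorem, there are a Hermitian $X_\circ$, a matrix $\Delta\succeq0$ and a vector $v$ such that $u(x)=v^\dagger\Psi(X_\circ+x\Delta)v$ has $u'(0)<0$. Rescale $\Delta$ so that $u'(0)=-1$. The map
$$
u_\eta(x)=\frac{u(\eta x)-u(0)}{\eta},\qquad\eta>0,
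$$
is a composition of $\Psi$ with order-preserving affine maps. As $\eta\to0$, it tends to $-x$ in $C^1[-1,1]$.

The map $m(x)=(2-x)^{-1}-(2+x)^{-1}$ preserves the order of Hermitian matrices of norm less than $2$. Define
$$
h(x)=\tfrac92x+6\,m(u_\eta(x)).
$$
Then $h(0)=0$, and $h$ tends in $C^1[-1,1]$ to the odd function $h_0(x)=x\big(\tfrac92-\tfrac{12}{4-x^2}\big)$. On $[0,1]$ we have $0\le h_0(x)\le\frac32x-\frac34x^3<0.82$. For $0<|x|\le1/2$ we have $h_0(x)/x\ge1.3$. Fix $\eta$ so small that $|h|\le0.9$ on $[-1,1]$ and $h(x)\ge\frac54x$ on $[0,1/2]$.

Consider $x_t=h(x_{t-1})+a_t$ with $x_0=0$, $|a_1|\le1/2$ and $a_t=0$ for $t>1$. Every such instance has margin $1/10$. The choice $a_1=0$ gives $x_T=0$. Each $y\in(0,1/2]$ has a preimage under $h$ in $(0,4y/5]$. So some $a_1\in(0,\frac12(4/5)^{T-1}]$ gives $x_T=1/2$.

Encode $a_1$ as $\sin\theta$. At error $1/8$, the output $p$ must change by at least $1/4$ between these two inputs. Since $|p'|\le\nu q$, it follows that $q=\Omega((5/4)^T)$. ∎
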